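# Quadratic Inference Functions with Full Efficiency and Maximal Breakdown Point in Normal Regression

Claude

*Autonomous unpublished manuscript*

Park and Lindsay (1999) showed that the quadratic inference function (QIF) of the mean score and a bounded monotone score gives a location estimator that is efficient at the normal model and has breakdown point 1/4. We raise the breakdown point to the largest value possible under equivariance and pass from location to regression. Our QIF uses a preliminary scale and one fixed sequence of additional scores. For $n$ observations with $p$ regressors in general position, its minimizer attains the replacement breakdown point $(\lfloor (n-p)/2\rfloor+1)/n$. For normal errors, and independent regressors with finite moments and a nonsingular second moment matrix, it is fully efficient and its test statistics have $\chi^2$ limits. We also find the limits of the original setting: normal location with known scale, the mean score, and finitely many fixed continuous scores having finite limits at infinity. There, odd scores cannot improve on 1/4, and other scores come arbitrarily close to 1/2 but never reach it.

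**Key Words:** Quadratic inference function; Continuous updating; Breakdown point; Maximum bias; Asymptotic efficiency.

## 1 Introduction

Least squares is efficient in the normal linear model, but a single observation can move it anywhere. Park and Lindsay (1999) found that the efficient score can be protected without being altered, by placing it in a quadratic inference function (QIF) together with a bounded monotone score. Their location estimator is fully efficient at the normal model and has asymptotic breakdown point 1/4 (their Theorems 7 and 9).

Later, Qu and Song (2004) studied the influence function of QIF estimators. Ronchetti and Trojani (2001) and Čížek (2016) made moment estimators robust by bounding or trimming the scores. Several other methods are known to combine full efficiency with 50% breakdown. They include minimum disparity estimation for discrete data (Lindsay, 1994), adaptive reweighting (Gervini and Yohai, 2002), generalized empirical likelihood with a constraint on the residual sum of squares (Bondell and Stefanski, 2013), and least squares with a diverging cap (Sun, Mao and Zhou, 2021). These results do not say how robust the minimizer of a QIF containing the least squares score can be. To our knowledge, 1/4 has remained the best value established for it.

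We show that such a minimizer can attain the exact finite-sample upper bound for regression equivariant estimators, with no loss of efficiency at the normal model. The criterion is minimized without constraints, and its score functions do not change with $n$. We also show that some departure from the setting of Park and Lindsay is necessary. With known scale and finitely many additional continuous scores having finite limits at infinity, the supremum of the breakdown point at the normal location model is 1/2, and it is not attained.

Section 2 defines the estimator, and Section 3 proves its efficiency. Section 4 gives its breakdown point, bounds its bias, and treats finite systems of scores. Section 5 concerns tests and confidence regions. The results are theoretical. We do not study computation or efficiency under non-normal errors.

## 2 Quadratic Inference Function

This section recalls the geometry of the QIF and introduces our scores. The QIF is the criterion of Hansen (1982) with the weight matrix recomputed at each parameter value, as in Hansen, Heaton and Yaron (1996). Park and Lindsay (1999, Theorems 1 and 4) expressed it as a projection. Evaluate each score at the $n$ observations, and let $V\subset\mathbb R^n$ be the span of the resulting vectors. The QIF is $T(V)/n$, where

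$$T(V)=\|\mathbf P_V\mathbf 1\|^2 .$$

For finitely many scores with sample mean $\bar g$ and nonsingular second moment matrix $\mathbf C_n$, we have $T(V)=n\bar g^T\mathbf C_n^{-1}\bar g$. The projection also makes sense for infinitely many scores. Part (1) below is the familiar duality for this criterion (see Newey and Smith, 2004).

**Lemma 1.**

(1) *For every subspace $V$,*
$$T(V)=\max_{v\in V}\sum_i(2v_i-v_i^2)=n-\min_{v\in V}\|\mathbf 1-v\|^2=\min_{w\perp V}\|\mathbf 1-w\|^2,$$
*and $T(V)\ge\langle v,\mathbf 1\rangle^2/\|v\|^2$ for every nonzero $v\in V$.*

(2) *If $|\langle v,v'\rangle|\le\varrho\|v\|\|v'\|$ for all $v\in V$ and $v'\in V'$, where $\varrho<1$, then*
$$\frac{T(V)+T(V')}{1+\varrho}\le T(V+V')\le\frac{T(V)+T(V')}{1-\varrho}.$$

*Proof.* Part (1) follows from the orthogonal decomposition of $\mathbf 1$. For (2), note that $\|v+v'\|^2$ lies between $(1\mp\varrho)(\|v\|^2+\|v'\|^2)$, and that $\max_{v\in V}\{2\langle v,\mathbf 1\rangle-c\|v\|^2\}=T(V)/c$ for $c>0$. □

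The data are $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, with $n>p$. Write $r_i(\beta)=y_i-x_i^T\beta$. Location is the case $x_i\equiv1$. Put $h=\lfloor(n+p)/2\rfloor$ and $\mathrm{RSS}(I)=\min_\beta\sum_{i\in I}r_i(\beta)^2$, and define the scale $S\ge0$ by

$$S^2=\min_{|I|\ge h}\frac{\mathrm{RSS}(I)}{|I|-h+1/2}. \tag{1}$$

This is the S-scale of Rousseeuw and Yohai (1984) for the loss $\min(u^2,1)$, as the proof of Lemma 3 shows. The use of a preliminary high-breakdown scale follows Yohai (1987).

Let $U\sim N(0,\tau^2)$, where $\tau\approx0.96$ solves $E\min(U^2,1)=1/2$. Let $\psi(u)=\max\{-1,\min(u,1)\}$ be Huber's score. For $j\ge1$ define the *tail scores*

$$b_j(u)=1\{|u|>2j\}-\kappa_j1\{2j-1<|u|\le2j\},\qquad \kappa_j=\frac{P(|U|>2j)}{P(2j-1<|U|\le2j)}.$$

Each $b_j$ has mean zero at $U$, vanishes on $[-1,1]$, and equals one far from the origin. Moreover $\kappa_j\le1$ and $\kappa_j\to0$ (see the Appendix).

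**Definition 1.** *Suppose $S>0$. Let $Q_n(\beta)$ be the QIF of the scores*
$$x\,u,\qquad x\,\psi(u),\qquad b_1(u),\ b_2(u),\ \dots,\qquad\text{where }u=(y-x^T\beta)/S .$$
*The **QIF estimator** $\hat\beta$ is any point with $nQ_n(\hat\beta)\le\inf_\beta nQ_n(\beta)+1/n$. If $S=0$, it is any point with at least $h$ zero residuals.*

The tolerance $1/n$ avoids the question of whether the infimum is attained. At any given $\beta$, only finitely many tail scores are nonzero on the sample. The set of admissible $\hat\beta$ is regression, scale and affine equivariant. We write $Q_n^\circ$ for the QIF of the $2p$ odd scores $xu$ and $x\psi(u)$. In the location model, $Q_n^\circ$ is a criterion of the Park–Lindsay type.

The robustness of $\hat\beta$ comes from the next lemma, which holds for arbitrary data.

**Lemma 2.** *If $S>0$, then $\inf_\beta nQ_n(\beta)\le n-h$, and for all $\beta$ and $j$,*
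$$\#\{i:|r_i(\beta)|\le2jS\}\ge\frac{n-nQ_n(\beta)}{(1+\kappa_j)^2}. \tag{2}$$
*Consequently, whether or not $S>0$,*
$$\#\{i:|r_i(\hat\beta)|\le2jS\}\ge\frac{h-1/n}{(1+\kappa_j)^2}\qquad\text{for every }j. \tag{3}$$

*Proof.* Let $I$ attain the minimum in (1), and let $\beta_I$ be a least squares fit to $I$. If $r_i(\beta_I)^2>S^2$ for some $i\in I$, then
$$\mathrm{RSS}(I\setminus\{i\})<S^2(|I|-1-h+1/2).$$
For $|I|>h$ this contradicts (1), and for $|I|=h$ the right side is negative. Hence $|u_i|\le1$ on $I$ at $\beta_I$, so that $\psi(u_i)=u_i$ and every $b_j(u_i)=0$ there. By the normal equations, the indicator vector of $I$ is orthogonal to all score vectors. Lemma 1 gives $nQ_n(\beta_I)\le n-|I|\le n-h$.

Next, $(1-b_j(u))^2\le(1+\kappa_j)^21\{|u|\le2j\}$. Taking $v_i=b_j(u_i)$ in Lemma 1 proves (2). Inequality (3) follows when $S>0$, and holds by definition when $S=0$. □

## 3 Asymptotic Efficiency

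In this section we show that $\hat\beta$ is asymptotically equivalent to the least squares estimator $\tilde\beta$. Theorem 7 of Park and Lindsay does not cover our criterion, because the scores are infinitely many and discontinuous, and some are supported on only a few observations. We use the following conditions.

**(M)** The pairs $(x_i,y_i)$ are independent and identically distributed, and $y_i-x_i^T\beta_0$ is $N(0,\sigma^2)$ and independent of $x_i$, with $\sigma>0$ unknown.

**(A)** The matrix $\Sigma=Exx^T$ is nonsingular, and all moments of $\|x\|$ are finite.

By equivariance, in Lemmas 3–5 and in all proofs under (M) we take $\beta_0=0$ and $\sigma=\tau$, and write $y_i=U_i$. Probabilities are outer probabilities where necessary.

**Lemma 3.** *Under (M), $S=1+O_P(n^{-1/2})$.*

*Proof.* For $s>0$ let
$$M_n(s)=\min_\beta\frac1n\sum_i\min\{r_i(\beta)^2/s^2,1\}=\frac1n\min_I\{\mathrm{RSS}(I)/s^2+n-|I|\}.$$
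Then $S\le s$ if and only if $M_n(s)\le(n-h+1/2)/n$, and this bound is $1/2+O(1/n)$.

The sets $\{|y-x^T\beta|>t\}$ form a Vapnik–Chervonenkis class, and $\min(r^2/s^2,1)=\int_0^11\{|r|>s\sqrt t\}\,dt$. Also, $P(|U-x^T\beta|>t)$ is smallest at $\beta=0$. Hence $\sup_s|M_n(s)-M(s)|$ is $O_P(n^{-1/2})$ and tends to zero almost surely, where $M(s)=E\min(U^2/s^2,1)$. Since $M(1)=1/2$ and $M'(1)<0$, the result follows. □

**Lemma 4.** *Assume (M) and (A).*

(1) *There is $c>0$ such that, with probability tending to one,*
$$Q_n(\beta)\ge Q_n^\circ(\beta)\ge c\min(\|\beta-\tilde\beta\|^2,1)\quad\text{for all }\beta.$$

(2) *There is a statistic $W_n\xrightarrow{\mathcal D}\chi^2_p$ such that, for each fixed $B$, uniformly in $\|\beta\|\le B/\sqrt n$,*
$$nQ_n^\circ(\beta)=W_n+n(\beta-\tilde\beta)^T\Sigma(\beta-\tilde\beta)/\tau^2+o_P(1).$$

*Proof.* (1) Put $\delta=\beta-\tilde\beta$ and $v_i=r_i(\beta)x_i^T\delta$. The normal equations give $\sum v_i=-\sum(x_i^T\delta)^2$. With probability tending to one, $\sum(x_i^T\delta)^2\ge c'n\|\delta\|^2$ and $\sum v_i^2\le Cn(\|\delta\|^2+\|\delta\|^4)$ for all $\delta$. Apply Lemma 1(1).

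(2) Let $g(\beta,s)$ stack $xu$ and $x\psi(u)$, with $u=(U-x^T\beta)/s$. Its second moment matrix $\mathbf C$ at $(0,1)$ is nonsingular. Near $(0,1)$ the function $g$ is Lipschitz in $(\beta,s)$ with a square integrable constant, so these functions form a Donsker class (van der Vaart, 1998, Example 19.7). Also $Eg(0,s)=0$ for all $s$. With $t=\sqrt n\beta$ and $G_n=n^{-1/2}\sum g_i(0,1)$, it follows that
$$n^{-1/2}\sum_i g_i(\beta,S)=G_n-\mathbf Dt+o_P(1),$$
where $\mathbf D$ stacks $\Sigma$ and $E\psi'(U)\Sigma$. The sample second moment matrix tends to $\mathbf C$ uniformly.

Since $EU\psi(U)=\tau^2E\psi'(U)$, the matrix $\tau^2\mathbf D$ consists of the first $p$ columns of $\mathbf C$. This is the identity used by Park and Lindsay. The first block of $G_n$ is $\Sigma\sqrt n\tilde\beta+o_P(1)$. Expanding $(G_n-\mathbf Dt)^T\mathbf C^{-1}(G_n-\mathbf Dt)$ gives the claim, with $W_n=G_n^T\mathbf C^{-1}G_n-n\tilde\beta^T\Sigma\tilde\beta/\tau^2$. In the limit, $W_n$ is the squared norm of a rank $p$ projection of a standard normal vector in $\mathbb R^{2p}$. □

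Let $R_n(\beta)$ be $n$ times the QIF of the tail scores alone. The main step is to show that, near the true value, these scores add only a constant to the criterion.

**Lemma 5.** *Under (M) and (A), $P\{R_n(0)\le n^{0.06}\}\to1$ and*
$$\sup_{\|\beta\|\le n^{-0.45}}|nQ_n(\beta)-nQ_n^\circ(\beta)-R_n(0)|\xrightarrow{\mathcal P}0.$$

*Proof.* Let $\mathcal N=\{(\beta,s):\|\beta\|\le n^{-0.45},\ |s-1|\le n^{-1/2}\log n\}$. Write $a\lesssim b$ if, for each $\eta>0$, with probability tending to one, $a\le n^\eta b$ holds simultaneously for all indices in question and all $(\beta,s)\in\mathcal N$. By (A), $\max\|x_i\|\lesssim1$. We may assume that $(0,S)\in\mathcal N$, that $\max|U_i|\le\frac12\log n$, and that on $\mathcal N$
$$|x_i^T\beta|+l|s-1|\le\omega:=n^{-0.44}\qquad(i\le n,\ l\le\log n+1).$$

Define the cells $A_l(\beta,s)=\{i:ls<|r_i(\beta)|\le(l+1)s\}$ for $l\ge0$, placing zero residuals in $A_0$. Let $N_l(\beta,s)=|A_l(\beta,s)|$. Cells with $l>\log n$ are empty. Put $\pi_l=P(|U|>l)$ and $\nu_l=\pi_l-\pi_{l+1}$. Call $l$ *heavy* if $n\nu_l>n^{1/3}$, and *light* otherwise. We use the normal tail bounds of the Appendix throughout.

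*Step 1: cell counts.* An observation can cross the boundary $l\ge1$ as $(\beta,s)$ varies only if $\big||U_i|-l\big|\le\omega$. The number $D_l$ of such observations satisfies $ED_l\lesssim n\omega\nu_l$, so $D_l\lesssim n\omega\nu_l$ by Markov's inequality. Since $n^{1/3}\omega$ is a negative power of $n$, with probability tending to one every light cell has the same members throughout $\mathcal N$. The light cells together contain $\lesssim n^{1/3}$ observations.

We claim that
$$|N_l(0,s)-n\nu_l|\lesssim\sqrt{n\nu_l}\qquad\text{if }n\nu_l\ge1, \tag{4}$$
$$|N_l(\beta,s)-N_l(0,s)|\lesssim n^{-1/6}\sqrt{n\nu_l}\qquad\text{if $l$ is heavy}. \tag{5}$$

Let $k\in\{l,l+1\}$ with $k\ge1$. The count $\#\{|U_i|>ks\}$ is monotone in $s$. At the two extreme values of $s$, its mean differs from $n\pi_k$ by $\lesssim\sqrt n\,\nu_l$, and its variance is $\lesssim n\nu_l$. Chebyshev's inequality and a union bound give (4).

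For (5), condition on the regressors and consider
$$\sum_i\big[1\{|U_i-x_i^T\beta|>ks\}-1\{|U_i|>ks\}\big].$$
The terms are independent and bounded, with second moments $\lesssim\omega\nu_l$. Their means are $\lesssim\omega^2\nu_l$, because $t\mapsto P(|U-t|>ks)$ is even. Bernstein's inequality bounds the absolute value of the sum by
$$n^\eta\big(n\omega^2\nu_l+\sqrt{n\omega\nu_l}+1\big),$$
except with probability smaller than any power of $n$. The bound therefore holds on a grid of mesh $n^{-3}$ in $\mathcal N$.

Moving off the grid affects only observations within $n^{-2}$ of a boundary determined by the nearest grid point. Their expected number is $O(1/n)$, so by the same inequality their number is $\lesssim1$ at all grid points. After division by $\sqrt{n\nu_l}$, the three terms in parentheses are at most $n^{-0.38}$, $n^{-0.22}$ and $n^{-1/6}$. This proves (5). In particular, $N_l(\beta,s)/(n\nu_l)\to1$ in probability, uniformly over heavy cells.

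*Step 2: the size of $R_n(0)$.* Write $N_l=N_l(0,S)$. Let $K$ be the smallest odd integer with $n\pi_K\le n^{0.05}$. Then $K=O(\sqrt{\log n})$, and $n\nu_l\ge n^{0.05-o(1)}$ for $l<K$.

Put $\nu_l'=\nu_l$ for $l<K-1$ and $\nu'_{K-1}=\nu_{K-1}+\pi_K$. Set $w_i=n\nu_l'/N_l$ on $A_l(0,S)$ for $l<K$, and $w_i=0$ elsewhere. If $2j<K$, then $b_j=1$ on cell $K-1$ and on all later cells, so $\sum w_ib_j(u_i)=nEb_j(U)=0$. If $2j>K$, then $b_j$ vanishes wherever $w_i\ne0$. Lemma 1, (4) and $\pi_K\le\nu_{K-1}$ now give
$$R_n(0)\le\sum_{l<K}\frac{(N_l-n\nu'_l)^2}{N_l}+\#\{|U_i|>KS\}\lesssim n^{0.05}.$$

*Step 3: dependence of $R_n$ on $\beta$.* A linear combination of tail scores takes a constant value $a_l$ on cell $l$. The space of possible sequences $a$ does not depend on $\beta$, and
$$R_n(\beta)=\max_a\sum_lN_l(\beta,S)(2a_l-a_l^2).$$
Let $\Delta_l=N_l(\beta,S)-N_l$, which is zero for light cells. Put $\|a\|^2=\sum N_la_l^2$ and $\zeta^2=\sum_{\rm heavy}\Delta_l^2/N_l$. By (5), $\zeta\lesssim n^{-1/6}$. Also
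$$\Big|\sum_l\Delta_l(2a_l-a_l^2)\Big|\le2\zeta\|a\|+\zeta\|a\|^2\le\zeta+2\zeta\|a\|^2 .$$
Maximizing over $a$ gives
$$\frac{R_n(0)}{1+2\zeta}-\zeta\le R_n(\beta)\le\frac{R_n(0)}{1-2\zeta}+\zeta.$$
Hence $|R_n(\beta)-R_n(0)|\lesssim n^{0.05-1/6}$.

*Step 4: the angle between odd scores and tail scores.* Let $\Gamma_l=\sum_{i\in A_l(\beta,S)}g_i(\beta,S)$. We have $\|g_i(\beta,S)\|\lesssim1$ and $\|g_i(\beta,S)-g_i(0,1)\|\lesssim\omega$. Thus the second moment matrix of the odd scores tends uniformly to $\mathbf C$, and $nQ_n^\circ(\beta)\lesssim1+n\omega^2\lesssim n^{0.12}$. By the Cauchy–Schwarz inequality, Lemma 1(2) applies to the two score spaces with
$$\varrho^2\lesssim\frac1n\sum_{l:\,N_l(\beta,S)>0}\frac{\|\Gamma_l\|^2}{N_l(\beta,S)}.$$

The light cells contribute $\lesssim n^{1/3}$ to the sum. For a heavy cell, the analogue of $\Gamma_l$ at $(0,1)$ has mean zero by symmetry, and is $\lesssim\sqrt{n\nu_l}$ by Chebyshev's inequality. Moving to $(\beta,S)$ changes it by $\lesssim D_l+D_{l+1}+n\omega\nu_l\lesssim n\omega\nu_l$, where $D_0=0$. Each heavy cell therefore contributes $\lesssim1+n\omega^2$. It follows that $\varrho\lesssim n^{-1/3}$, and
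$$|nQ_n(\beta)-nQ_n^\circ(\beta)-R_n(\beta)|\lesssim n^{0.12-1/3}.$$
Together with Steps 2 and 3, this proves the lemma. □

**Theorem 6.** *Assume (M) and (A), and fix $B\ge0$. The set $\{\beta:nQ_n(\beta)\le nQ_n(\beta_0)+B\}$ lies within distance $O_P(n^{-1/2})$ of $\beta_0$. Uniformly in $\|\beta-\beta_0\|\le B/\sqrt n$,*
$$nQ_n(\beta)-nQ_n(\tilde\beta)=n(\beta-\tilde\beta)^T\Sigma(\beta-\tilde\beta)/\sigma^2+o_P(1). \tag{6}$$
*Consequently $\sqrt n(\hat\beta-\tilde\beta)\xrightarrow{\mathcal P}0$, and $\hat\beta$ is asymptotically efficient:*
$$\sqrt n(\hat\beta-\beta_0)\xrightarrow{\mathcal D}N_p(0,\sigma^2\Sigma^{-1}).$$

*Proof.* Lemmas 4 and 5 give $nQ_n(0)=O_P(n^{0.06})$. By Lemma 4(1), the stated set has radius $O_P(n^{-0.47})$, so Lemma 5 applies on it. There $nQ_n^\circ(\beta)\le nQ_n^\circ(0)+B+o_P(1)=O_P(1)$. A second use of Lemma 4(1) reduces the radius to $O_P(n^{-1/2})$.

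Equation (6) follows from Lemmas 4(2) and 5. Evaluate it at $\hat\beta$ and use $nQ_n(\hat\beta)\le nQ_n(\tilde\beta)+1/n$. □

## 4 Breakdown Point of the QIF Estimator

We use the replacement breakdown point of Donoho and Huber (1983), as Park and Lindsay do. Both the regressors and the responses may be replaced.

**Definition 2.** *The **breakdown point** $\varepsilon_n^*$ of an estimator at a sample is the smallest fraction $m/n$ such that the estimator is unbounded over the samples obtained by replacing $m$ observations.*

### 4.1 The Maximal Breakdown Point

The regressors are in *general position* if any $p$ of them are linearly independent. Every regression equivariant estimator has $\varepsilon_n^*\le(\lfloor(n-p)/2\rfloor+1)/n$ (Rousseeuw and Leroy, 1987, Chapter 3, Theorem 4). Given Lemma 2, the counting argument of Rousseeuw (1984) shows that $\hat\beta$ reaches this bound.

**Theorem 7.** *At every sample with regressors in general position, and for every choice of $\hat\beta$ in Definition 1,*
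$$\varepsilon_n^*\ge\frac{\lfloor(n-p)/2\rfloor+1}{n},$$
*with equality for every regression equivariant choice. In the location model the bound is $\lfloor(n+1)/2\rfloor/n$ and holds at every sample.*

*Proof.* Replace $m\le\lfloor(n-p)/2\rfloor=h-p$ observations. At least $h$ original observations remain, since $2h\le n+p$. Using them in (1) gives $S^2\le2\,\mathrm{RSS}_0$, where $\mathrm{RSS}_0$ is the residual sum of squares of the original sample.

Choose $j$, depending only on $n$ and $p$, so that the right side of (3) exceeds $h-1$. Then at least $h$ residuals of $\hat\beta$ are at most $2j\sqrt{2\,\mathrm{RSS}_0}$ in absolute value. At least $h-m\ge p$ of them belong to original observations. By general position, $\hat\beta$ lies in one of finitely many bounded sets determined by the original sample. □

A finite-sample breakdown bound leaves open the possibility that the bias grows with $n$. The next theorem excludes this. Let $B_n(\varepsilon)$ be the supremum of $\|\hat\beta-\beta_0\|$ over all replacements of at most $\varepsilon n$ observations and all choices of $\hat\beta$.

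**Theorem 8.** *Assume (M), and suppose that $P(x^Ta=0)=0$ for every $a\ne0$. Almost surely, $\limsup_nB_n(\varepsilon)$ is finite for every $\varepsilon<1/2$ and tends to zero as $\varepsilon\downarrow0$.*

*Proof.* Almost surely, $n^{-1}\sum U_i^2\to\tau^2$, and the empirical law of $(x_i,U_i)$ converges both weakly and uniformly over the sets $\{|U-x^T\beta|>t\}$. We work on this event.

Fix $\varepsilon<1/2$. By (1), for large $n$,
$$S^2\le\frac{\sum U_i^2}{n-\varepsilon n-h+1/2}\le s_\varepsilon^2,$$
where $s_\varepsilon$ is a constant. Choose $j$ with $\delta=\frac12(1+\kappa_j)^{-2}-\varepsilon>0$. By (3), at least $(\delta-o(1))n$ original observations have $|r_i(\hat\beta)|\le2js_\varepsilon$. So $\hat\beta$ eventually lies in
$$\{\beta:P(|U-x^T\beta|\le2js_\varepsilon)\ge\delta/2\}.$$
This set is bounded, because $|U-x^T\beta|\to\infty$ almost surely whenever $\|\beta\|\to\infty$ and $\beta/\|\beta\|$ converges.

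For the second claim, it suffices to show that $\hat\beta\to0$ along any sequence of samples with $n\to\infty$ and $o(n)$ replacements. The function $M_n$ in Lemma 3 changes by $o(1)$, so $S\to1$.

Fix an odd $K\ge3$ and a large $A$ with $P(\|x\|=A)=0$. Let $I$ consist of the unreplaced observations with $\|x_i\|\le A$ and $|U_i|\le KS$. At $\beta=0$, the only scores that do not vanish on $I$ are the odd scores and the $b_j$ with $2j<K$. They are bounded on $I$, and their first two sample moments over $I$ converge to the moments conditional on $\{\|x\|\le A,|U|\le K\}$.

Under this conditional law the second moment matrix is nonsingular. The odd scores are orthogonal to every even function of $U$. The function
$$w=1+(\pi_K/\nu_{K-1})1\{K-1<|U|\le K\}$$
is therefore orthogonal to all these scores, by the calculation in Step 2 of Lemma 5. So the QIF computed on $I$ has a limit that is at most the conditional mean of $(1-w)^2$, and this is at most $\pi_K/(1-\pi_K)$. Restricting the sum $\|\mathbf 1-v\|^2$ in Lemma 1 to $I$ gives
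$$\liminf\{1-Q_n(0)\}\ge P(\|x\|\le A)(1-2\pi_K).$$
Let $A,K\to\infty$. Then $Q_n(0)\to0$, and hence $Q_n(\hat\beta)\to0$.

Since $|b_1|\le1$, the sample mean of $b_1$ at $\hat\beta$ tends to zero. Every limit point $\beta$ of the bounded sequence $\hat\beta$ thus satisfies $Eb_1(U-x^T\beta)=0$. For $\mu\ne0$, however,
$$Eb_1(U-\mu)=e^{-\mu^2/(2\tau^2)}E\big[b_1(U)\{\cosh(\mu U/\tau^2)-\cosh(2\mu/\tau^2)\}\big]>0,$$
because $b_1\le0$ on $[-2,2]$ and $b_1=1$ outside. Therefore $x^T\beta=0$ almost surely, and $\beta=0$. □

### 4.2 Finitely Many Fixed Scores

We return to location with known scale. Let $X_1,X_2,\dots$ be independent $N(0,1)$ variables, and consider the scores
$$X-\theta,\qquad f(X-\theta). \tag{7}$$
Here $f:\mathbb R\to\mathbb R^k$ is continuous, has linearly independent components, satisfies $Ef(X_1)=0$, and has finite limits $f_\pm$ at $\pm\infty$.

In this subsection $Q_n$ denotes the QIF of (7), and $\hat\theta$ is any minimizer. One exists, because $Q_n\le1$ is lower semicontinuous by Lemma 1 and tends to one as $|\theta|\to\infty$.

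**Theorem 9.** *The following statements hold for the breakdown point of $\hat\theta$ at $X_1,\dots,X_n$.*

(1) *If $f_+=-tf_-$ or $f_-=-tf_+$ for some $t\ge1$, then $\limsup\varepsilon_n^*\le1/\{2(1+t)\}$ almost surely. In particular, the value 1/4 cannot be exceeded if $f$ is odd, or if $k=1$ and $f$ is monotone.*

(2) *For every $f$ there is $\varepsilon(f)<1/2$ such that $\limsup\varepsilon_n^*\le\varepsilon(f)$ almost surely.*

(3) *For every $\gamma<1/2$ there is a smooth $f$ with $k=1$ such that $\liminf\varepsilon_n^*\ge\gamma$ almost surely and $\sqrt n(\hat\theta-\bar X)\xrightarrow{\mathcal P}0$.*

*Proof.* For (1) and (2) we replace the first $m=\lfloor\varepsilon n\rfloor$ observations by values that depend on a number $M\to\infty$. The estimator breaks down if, for every $B$,
$$\limsup_{M\to\infty}Q_n(M)<\liminf_{M\to\infty}\inf_{|\theta|\le B}Q_n(\theta). \tag{8}$$
The QIF is unchanged when a score is rescaled, and it is continuous in the matrix of scores wherever that matrix has full column rank. Reflection of the line interchanges $f_+$ and $f_-$.

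(1) We may assume $f_+=-tf_-$. Choose $z_1,\dots,z_k$ such that the vectors $f(z_i)$ are linearly independent. Put $k$ of the new values at $M+z_i$ and the other $m-k$ at $(1+t)M$. Divide the mean score by $M$.

At $\theta=M$, the rows of the score matrix tend to $(-1,f_-)$ for the retained observations, to $(0,f(z_i))$ for the first group of new values, and to $-t(-1,f_-)$ for the second. The limit has rank $k+1$, and
$$nQ_n(M)\to k+\frac{\{n-m-t(m-k)\}^2}{n-m+t^2(m-k)}.$$
For bounded $\theta$, take $v$ in Lemma 1 to be the mean score divided by $(1+t)M$. This gives $\liminf nQ_n(\theta)\ge m-k$, uniformly in $|\theta|\le B$. So (8) holds for large $n$ if
$$(1-\varepsilon-t\varepsilon)^2<\varepsilon(1-\varepsilon+t^2\varepsilon).$$
For $\varepsilon<1$, this is equivalent to $\varepsilon>1/\{2(1+t)\}$.

(2) Let $\mathcal C$ be the interior of the convex hull of $f(\mathbb R)$, and let $G_s=N(s,1)$. No $a^Tf$ with $a\ne0$ is constant. By the supporting hyperplane theorem, $\int f\,dG_s\in\mathcal C$ for every real $s$. In particular $0\in\mathcal C$.

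*Case A: one of $-f_-$ and $-f_+$ lies in $\mathcal C$.* We may assume that $-f_-$ does. Choose $\varepsilon<1/2$ close to $1/2$, and $\delta>0$ small, so that
$$z=-\frac{(1-\varepsilon)f_-+\delta f_+}{\varepsilon-\delta}\in\mathcal C.$$
Then $z=\int f\,dH$, where $H$ is a mixture of a finitely supported law and $G_0$, with positive weight on $G_0$. Put $L=(1-\varepsilon)/\delta$. Place $\lfloor\delta n\rfloor$ new values at $(1+L)M$. Place the others at $M+z_i$, where the empirical law of the $z_i$ tends to $H$.

Divide the mean score by $M$, let $M\to\infty$, and then let $n\to\infty$. At $\theta=M$ all score means tend to zero and the second moment matrix has a nonsingular limit, so $Q_n(M)\to0$. For bounded $\theta$, the mean score alone gives the limiting lower bound
$$\frac{(\varepsilon+\delta L)^2}{\varepsilon-\delta+\delta(1+L)^2}>0.$$
Thus (8) holds for large $n$.

*Case B: neither point lies in $\mathcal C$.* Then $f_\pm\ne0$. By (1), we may assume that $f_+$ is not a negative multiple of $f_-$. For a probability measure $\mu$ on $[-\infty,\infty]$, let
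$$q(\mu)=\sup_a\int\{2a^Tf-(a^Tf)^2\}\,d\mu.$$
This functional is weakly lower semicontinuous, and it is continuous where $\int ff^Td\mu$ is nonsingular. Let $\delta_\pm=G_{\pm\infty}$ be the point masses at $\pm\infty$, and put
$$q_\pm=\min_{s\in[-\infty,\infty]}q(\tfrac12\delta_\pm+\tfrac12G_s).$$

Taking $s=0$ shows that $q_\pm\le1/2$. On the other hand, $q(\delta_\pm)=1$ and $q(\frac12\delta_++\frac12\delta_-)>1/2$. Indeed, the last value is one if $f_+$ and $f_-$ are linearly independent, and it is $(1+c)^2/\{2(1+c^2)\}$ if $f_+=cf_-$ with $c>0$. Hence both minima are attained at finite $s$. Both are positive, since $-f_\pm\notin\mathcal C$.

By reflection, assume $q_-\le q_+$. Let $s$ attain $q_-$, and let $a\ne0$ be the corresponding maximizer in the definition of $q$. As $a^Tf$ is continuous and not constant, there is a real $z$ with
$$\{1-a^Tf(z)\}^2>\int(1-a^Tf)^2dG_s.$$
Let $H=(1-\alpha)G_s+\alpha\delta_z$. The derivative of $q(\frac12\delta_-+\frac12H)$ at $\alpha=0$ is
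$$\tfrac12\Big[\int(1-a^Tf)^2dG_s-\{1-a^Tf(z)\}^2\Big]<0.$$
Fix a small $\alpha>0$, so that $q(\frac12\delta_-+\frac12H)<q_+$. By continuity on the left, and lower semicontinuity and compactness on the right, some $\varepsilon<1/2$ satisfies
$$q\big((1-\varepsilon)\delta_-+\varepsilon H\big)<\min_{s\in[-\infty,\infty]}q\big(\varepsilon\delta_++(1-\varepsilon)G_s\big). \tag{9}$$

Place $m-1$ new values at $M+z_i$, where the empirical law of the $z_i$ tends to $H$, and place one at $M^2$. At $\theta=M$, the mean score divided by $M^2$ tends to the indicator of that last observation. Therefore, for large $n$,
$$nQ_n(M)\to1+(n-1)q(\mu_n),$$
where $\mu_n$ is the empirical law of the other $n-1$ limiting residuals. As $n\to\infty$, $q(\mu_n)$ tends to the left side of (9).

For bounded $\theta$, discard the mean score. The right side of (8) is then at least
$$\inf_{\theta\in\mathbb R}q\Big(\frac mn\delta_++\frac1n\sum_{i>m}\delta_{X_i-\theta}\Big).$$
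Almost surely, whenever $\theta_n\to\theta\in[-\infty,\infty]$, these measures tend weakly to $\varepsilon\delta_++(1-\varepsilon)G_{-\theta}$. The lower limit of the last display is thus at least the right side of (9). Again (8) holds for large $n$.

(3) Given $c,\kappa>0$, choose a smooth even $f$ with mean zero and values in $[-\kappa,1]$ that vanishes on $[-c,c]$ and equals one outside some interval $[-c',c']$. Such a function exists for large $c'$, since a shallow negative bump just beyond $c$ balances the tails.

Let $n_c=\#\{|X_i|\le c/2\}$, and replace any $m<n_c$ observations. Let $I$ be the set of retained observations in $[-c/2,c/2]$. At their mean, the indicator of $I$ is orthogonal to both scores. Hence $n-nQ_n(\hat\theta)\ge n_c-m$.

As in (2), at least $(n_c-m)/(1+\kappa)^2$ observations lie within $c'$ of $\hat\theta$. If this number exceeds $m$, one of them is original, and $\hat\theta$ is bounded. Thus, almost surely,
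$$\liminf\varepsilon_n^*\ge\frac{P(|X_1|\le c/2)}{1+(1+\kappa)^2}.$$
This exceeds $\gamma$ for large $c$ and small $\kappa$.

Finally, the proof of Lemma 4 applies with $x\equiv1$, $S=\tau=1$ and $f$ in place of $\psi$. Since $nQ_n(0)=O_P(1)$, its first part gives $\hat\theta=O_P(n^{-1/2})$, and its second gives $\sqrt n(\hat\theta-\bar X)\xrightarrow{\mathcal P}0$. □

A continuous score that has mean zero under every symmetric distribution is odd. Part (1) therefore shows that, within the class (7), the value 1/4 is optimal among scores valid under symmetry alone. The improvements in Theorems 7 and 9(3) use even scores calibrated to the normal distribution.

## 5 Hypothesis Testing using the QIF

This section returns to the criterion of Definition 1. Park and Lindsay test parametric hypotheses by differences of QIF values. The term $R_n(0)$ in Lemma 5 cancels from such differences, so they keep their $\chi^2$ limits. For goodness of fit we use the odd scores alone.

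**Theorem 10.**

(1) *Assume (M) and (A). If $\beta_0$ lies in an affine subspace $\Theta_0$ of codimension $d\ge1$, then*
$$\inf_{\beta\in\Theta_0}nQ_n(\beta)-\inf_\beta nQ_n(\beta)\xrightarrow{\mathcal D}\chi^2_d.$$
*This statistic differs by $o_P(1)$ from the normal likelihood ratio statistic, so the two tests have the same limiting power against contiguous alternatives.*

(2) *Under (M) and (A), $nQ_n^\circ(\hat\beta)\xrightarrow{\mathcal D}\chi^2_p$.*

(3) *For $c>0$, let $\mathcal R_c=\{\beta:nQ_n(\beta)\le\inf nQ_n+c\}$. When $S=0$, let $\mathcal R_c$ be the set of admissible $\hat\beta$. At every sample with regressors in general position, $\mathcal R_c$ stays inside a fixed bounded set under all replacements of at most $\lfloor(n-p)/2\rfloor-\lfloor c\rfloor$ observations.*

*Proof.* (1) By Theorem 6, both infima may be taken within $O_P(n^{-1/2})$ of $\beta_0$. By (6), their difference is
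$$\min_{\beta\in\Theta_0}n(\beta-\tilde\beta)^T\Sigma(\beta-\tilde\beta)/\sigma^2+o_P(1).$$
This is also the standard expansion of the likelihood ratio statistic, and its limit is $\chi^2_d$.

(2) Apply Lemma 4(2) at $\hat\beta$.

(3) Replace $m\le h-p-\lfloor c\rfloor$ observations. As in Theorem 7, $S$ is bounded. By Lemma 2, each $\beta\in\mathcal R_c$ has at least $(h-c)/(1+\kappa_j)^2$ residuals in $[-2jS,2jS]$. For a large fixed $j$, this exceeds $h-\lfloor c\rfloor-1$. So there are at least $m+p$ such residuals, and at least $p$ of them are original. General position then bounds $\beta$. □

If $c$ is the upper $\alpha$ quantile of $\chi^2_p$, then under (M) and (A) the region $\mathcal R_c$ has asymptotic coverage $1-\alpha$. For regressors in general position, the fraction of replacements under which it stays bounded tends to 1/2.

## Appendix

### A.1 Normal tail bounds

Let $\varphi$ be the density of $U$, and recall that $\pi_l=P(|U|>l)$ and $\nu_l=\pi_l-\pi_{l+1}$. The sequence $\nu_l$ is decreasing. Since $E\min(Z^2,1)>1/2$ for standard normal $Z$, we have $\tau<1$. Hence $\pi_1<1/2$, and $\varphi(t+1)\le e^{-l-1/2}\varphi(t)$ for $t\ge l\ge0$. Integration gives $\pi_{l+1}\le e^{-l-1/2}\pi_l$. It follows that
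$$\pi_{l+1}\le\nu_l\le\pi_l\le2\nu_l\qquad(l\ge0),$$
and that $\kappa_j=\pi_{2j}/\nu_{2j-1}$ is at most one and tends to zero.

By Mills' ratio, $\pi_l$ lies between two constant multiples of $\varphi(l)/l$ for $l\ge1$. Thus $\pi_{l+1}\ge e^{-Cl}\pi_l$. For $1\le l\le\log n+1$, $\omega=n^{-0.44}$ and large $n$, the same comparison gives
$$\sup_{|t-l|\le\omega}\{\varphi(t)+|\varphi'(t)|\}\le Cl^2\nu_l,\qquad P(|U|>l-\omega)\le C\pi_l.$$
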